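# Efficient modal regression for partially linear models with covariate-dependent symmetric errors and o(n) covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang, Li and Yang (2020) gave a normal limit for local modal regression in partially linear models with $p=o(\sqrt n)$ linear covariates. Their error law may depend on the covariates, but their score does not. We improve both the variance and the dimension. We assume conditionally symmetric errors with some mass in a fixed interval, a well-conditioned design with bounded third moments, and a nonparametric component whose smoothness exceeds half its dimension. No error moment and no sparsity is required. For each linear contrast we construct an estimator that is asymptotically at least as precise as every regular member of a finite class $\mathcal F$ of uniformly smooth bounded scores, provided $p+\log|\mathcal F|=o(n)$. With covariate-dependent mixtures of modal scores, it attains the semiparametric information bound when $p=o(n)$. For this we assume bounded Fisher information, a compactness condition, and an error law that such mixtures approximate, for example one that depends on finitely many unknown dense indices. Neither $p$ nor $\log|\mathcal F|$ can in general be a positive fraction of $n$. The estimator uses an exhaustive search, and we claim no computational efficiency.

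**Keywords** Partially linear models · Modal regression · Heteroscedasticity · Semiparametric efficiency · Oracle property

## 1 Introduction

We study the partially linear model (PLM)

$$Y=X^T\beta+f(Z)+\varepsilon, \tag{1}$$

in which $X\in\mathbb R^p$, $Z\in\mathbb R^q$ and $f$ is unknown. The dimension $q$ is fixed, while $p=p_n$ may grow. The law of $\varepsilon$ may depend on $U=(X^T,Z^T)^T$.

Yang et al. (2020) estimate $\beta$ by the local modal regression of Yao et al. (2012), using the $N(0,h^2)$ density $\phi_h$ as kernel. Under $p^2/n\to0$ and finite third moments, they state a convergence rate, a normal limit with a sandwich variance (their Theorem 2), and an oracle property. They observe that the best bandwidth depends on the conditional error law, but select a single bandwidth by assuming independence. This can cost an arbitrarily large factor in variance (Remark 4).

For fixed $p$, much is known about attaining the information bound. Bickel (1982) and Schick (1986) developed the general construction. Manski (1984) and Newey (1988) studied adaptation under conditional symmetry, and Newey's use of a growing family of odd moment functions is the closest precedent for our aim. In the PLM, Cuzick (1992) and Bhattacharya and Zhao (1997) treated errors independent of the covariates, and Ma et al. (2006) treated heteroscedasticity under a mean restriction. More recently, Feng et al. (2024) learned the best convex loss in fixed dimension, Fu et al. (2024) considered sparse PLM, and Young et al. (2026) adapted to the conditional error law in nonparametric regression.

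For growing $p$ without sparsity, the results we know use a prescribed score. Portnoy (1985) obtained normal limits under $(p\log n)^{3/2}=o(n)$; see also Mammen (1989). Lin et al. (2024) justified the jackknife up to about $n^{2/3}$ parameters. Chang and Kuchibhotla (2026) reached $p\log^2n=o(n)$ for least squares projection parameters, and Lei et al. (2018) treated convex losses with $p$ proportional to $n$. These results do not give the information bound for an unknown conditional error law. The usual analysis of a learned estimating equation requires a product of two estimation errors to be $o(n^{-1/2})$ (Chernozhukov et al. 2018). For dense $p$-dimensional parameters, this leads back to $p^2/n\to0$.

This paper makes three contributions, under the symmetry, design and smoothness conditions (C1)–(C3) below.

1. A covariate-dependent score can be selected from $e^{o(n)}$ smooth bounded candidates at no first-order cost when $p=o(n)$ (Theorem 2).
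2. With mixtures of modal scores, the estimator attains the information bound when $p=o(n)$ (Theorem 4). This requires bounded Fisher information and a compactness condition. It covers error laws depending on unknown linear indices, and error laws depending arbitrarily on a fixed infinite sequence of covariates.
3. The number $e^{o(n)}$ of candidates cannot be increased in general (Theorem 5).

The main tool is a pilot estimator with independent uniform weights. Given the covariates and the error magnitudes, its error is essentially an odd Lipschitz function of a uniform point in a cube. Every odd Lipschitz function of this error is then of order $n^{-1/2}$, whatever the dimension and the tails.

Several ingredients are borrowed. The role of symmetry in high-dimensional robust regression goes back to Huber (1973). Randomly weighted objectives are familiar from resampling (Jin et al. 2001), and differencing in the PLM from Yatchew (1997). Minimizing an estimated variance under an approximate unbiasedness constraint follows Javanmard and Montanari (2014); see also Young and Shah (2024).

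Section 2 gives the estimator and its properties, Sect. 3 treats variable selection, and Sect. 4 treats the choice of bandwidths. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Robust estimation procedure

### 2.1 A one-step estimator for PLM

We observe $n$ independent copies of $(Y,U)$, whose law may depend on $n$. The target is $\tau=a^T\beta$ for a given unit vector $a=a_n$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_2$ for the $L^2$ norm under the law of $(\varepsilon,U)$. A *score* is a measurable function $\psi(e,u)$ that is odd in $e$. Primes denote derivatives in $e$.

Let $Z\in[0,1]^q$, and let $\alpha>q/2$ be the smoothness of $f$. Fix $\varsigma\in(q/(2\alpha),1)$ and divide $[0,1]^q$ into $K\asymp n^\varsigma$ congruent cubes $\mathcal C_1,\dots,\mathcal C_K$. Take an orthonormal basis in $L^2[0,1]^q$ of the polynomials of degree less than $\alpha$, and let $J$ be its size. Let $b(z)\in\mathbb R^J$ be its value at $z$ after the cube containing $z$ has been rescaled to $[0,1]^q$. Put

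$$B(z)=\sqrt K\,\big(1\{z\in\mathcal C_k\}\,b(z)\big)_{k\le K},\qquad W=w(U)=(X^T,B(Z)^T)^T\in\mathbb R^d,$$

where $d=p+JK$. Taylor approximation on each cube gives $f=B^T\gamma+r$, so that

$$Y=W^T\theta+r(Z)+\varepsilon,\qquad \theta=(\beta^T,\gamma^T)^T. \tag{2}$$

Let $\bar a=(a^T,0^T)^T\in\mathbb R^d$.

**Step 1 (pilot).** Take disjoint subsamples $\mathcal S_1,\mathcal S_2$ of size $m$. Within each cube, arrange the points of $\mathcal S_1$ in groups of $J+1$ in the order of their indices, discarding at most $J$ points. For each group $g$, use the $Z_i$ alone to choose a unit vector $(\lambda_i)_{i\in g}$ with $\sum_{i\in g}\lambda_ib(Z_i)=0$. Set $Y_g^*=\sum_{i\in g}\lambda_iY_i$, and define $X_g^*$ and $\varepsilon_g^*$ likewise.

With $\rho(e)=(1+e^2)^{1/2}$ and independent uniform weights $\omega_g,\omega_i$ on $[0,1]$, let

$$\begin{aligned}
\widetilde\beta&=\arg\min_x\sum_g\omega_g\,\rho(Y_g^*-X_g^{*T}x),\\
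\widetilde\gamma&=\arg\min_y\sum_{i\in\mathcal S_2}\omega_i\,\rho\{Y_i-X_i^T\widetilde\beta-B(Z_i)^Ty\}.
\end{aligned} \tag{3}$$

If a minimizer does not exist, use zero. The pilot is $\widetilde\theta=(\widetilde\beta^T,\widetilde\gamma^T)^T$.

**Step 2 (selection).** Let $M$ be a slowly growing integer and $m=\lfloor n/M\rfloor$. Split the sample into $\mathcal S_1,\dots,\mathcal S_5$, each of size $m$, and a remainder $\mathcal S_0$ of size $N=n-5m$. Compute a second pilot $\check\theta$ from $\mathcal S_3,\mathcal S_4$, and put $\check e_i=Y_i-W_i^T\check\theta$ for $i\in\mathcal S_5$.

Let $\mathcal F$ be a nonempty finite class of scores. Let $\mathcal V$ be an $M^{-2}$-net of the ball of radius $M$ in $\mathbb R^d$ that contains zero and has at most $(3M^3)^d$ points. Write $[x]_j=\max\{-j,\min(x,j)\}$. The class $\Phi$ of candidate influence functions consists of

$$\varphi(e,u)=\psi(e,u)\,[v^Tw(u)]_j+\rho'(e)\,[\bar v^Tw(u)]_{M^{10}}, \tag{4}$$

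where $\psi\in\mathcal F$, $v,\bar v\in\mathcal V$ and $j\in\{1,\dots,M\}$. Define

$$\widehat\sigma^2(\varphi)=\frac1m\sum_{i\in\mathcal S_5}\varphi(\check e_i,U_i)^2,\qquad
\widehat D(\varphi)=\Big\|\frac1m\sum_{i\in\mathcal S_5}\varphi'(\check e_i,U_i)W_i-\bar a\Big\|.$$

Let $\widehat\varphi$ minimize $\widehat\sigma^2(\varphi)$ over $\Phi$ subject to $\widehat D(\varphi)\le1/M$. If no candidate is feasible, set $\widehat\varphi=0$. Write $\widehat\sigma=\widehat\sigma(\widehat\varphi)$.

**Step 3 (update).** The estimator is

$$\widehat\tau=a^T\widetilde\beta+\frac1N\sum_{i\in\mathcal S_0}\widehat\varphi(Y_i-W_i^T\widetilde\theta,\,U_i). \tag{5}$$

### 2.2 Theoretical properties

In the following conditions, $C_0$ does not depend on $n$.

**(C1)** Given $U$, the error is symmetric about zero and $P(|\varepsilon|\le C_0\mid U)\ge1/C_0$.

**(C2)** $Z$ has a density on $[0,1]^q$ between $1/C_0$ and $C_0$. For every unit vector $v$,
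$$\mathrm{Var}(v^TX\mid Z)\ge1/C_0,\qquad E(|v^TX|^3\mid Z)\le C_0.$$
Moreover, $E\|(X_1,\dots,X_m)\|\le C_0\sqrt m$ whenever $p\le m\le n$.

**(C3)** The Hölder norm of $f$ of order $\alpha>q/2$ is at most $C_0$.

**(C4)** Each $\psi\in\mathcal F$ is twice continuously differentiable in $e$, with $|\psi|,|\psi'|,|\psi''|\le M$. Also $M\to\infty$, $M\le\log n$, and $M^j(p+\log|\mathcal F|)/n\to0$ for every fixed $j$.

For statements about the information bound we add:

**(C5)** Given $U=u$, the error has an absolutely continuous density $g(e\mid u)$. Its score $\ell=-g'/g$ satisfies $I(u):=E\{\ell(\varepsilon,u)^2\mid U=u\}\le C_0$.

**Remark 1** Condition (A7) of Yang et al. (2020) requires $E\{\phi_h'(\varepsilon)\mid U\}=0$. If this holds for all $h$ in an interval, as their bandwidth optimization needs, it is equivalent to conditional symmetry. Indeed, $E(\varepsilon e^{-t\varepsilon^2}\mid U)$ then vanishes on an interval of $t$, and Laplace transforms are unique. For a single $h$, their condition is weaker than ours.

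Condition (C1) needs no moment, and it allows any fixed proportion of symmetric outliers below one. Conditions (C2) and (C3) are more restrictive than their (A1) and (A4) as written. The last part of (C2) holds for uniformly sub-Gaussian $X$. With $\alpha=2$, (C3) covers $q\le3$, the range allowed by their (A2).

If the scores and their first two derivatives are bounded by a constant, then $p+\log|\mathcal F|=o(n)$ suffices for (C4). One may take $M=\lfloor\log\{n/(p+\log|\mathcal F|)\}\rfloor$.

The first result concerns the pilot.

**Theorem 1** *Assume (C1)–(C3) and $p/n\to0$, and compute (3) with $m=\lfloor n/2\rfloor$. Then*

$$\|\widetilde\beta-\beta\|=O_p\big(\sqrt{p/n}\big),\qquad \max_j|\widetilde\beta_j-\beta_j|=O_p\big(\sqrt{\log(2p)/n}\big).$$

To describe the variance of (5), associate with a score $\psi$ the functions

$$F_\psi(u)=E\{\psi'(\varepsilon,u)\mid U=u\},\qquad G_\psi(u)=E\{\psi(\varepsilon,u)^2\mid U=u\}.$$

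For $\ell$, which need not be differentiable, set $F_\ell=G_\ell=I$. Define

$$\mu_\psi(z)=\frac{E(F_\psi X\mid Z=z)}{E(F_\psi\mid Z=z)},\qquad \widetilde X_\psi=X-\mu_\psi(Z),$$

$$\Sigma_1=E(F_\psi\widetilde X_\psi\widetilde X_\psi^T),\qquad \Sigma_2=E(G_\psi\widetilde X_\psi\widetilde X_\psi^T),\qquad V(\psi)=a^T\Sigma_1^{-1}\Sigma_2\Sigma_1^{-1}a.$$

Call a sequence of scores $\psi=\psi_n$ *regular* if it has two properties:

- $F_\psi$ is bounded above and below by positive constants and $G_\psi$ is bounded, uniformly in $u$ and $n$.
- The functions $a^T\Sigma_1^{-1}\mu_\psi(\cdot)$, $n\ge1$, form a relatively compact subset of $L^2[0,1]^q$.

The second property holds if these functions are equicontinuous or do not depend on $n$. For $\ell$, the first follows from (C1) and (C5), since $1/(2C_0^2)\le\sup_eg(e\mid u)\le\sqrt{I(u)}/2$.

The likelihood score for $\beta$ is $\ell X$, and the likelihood scores for $f$ are $\ell$ times functions of $Z$. Projection therefore gives the efficient information (Bickel et al. 1993)

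$$\mathcal I=E\{I(U)\widetilde X_\ell\widetilde X_\ell^T\}.$$

Thus $V(\ell)=a^T\mathcal I^{-1}a$ is the information bound, even when $g$ is known. Below, $\sigma^2(\varphi)=E\varphi(\varepsilon,U)^2$, with the expectation over a new observation.

**Theorem 2** *Assume (C1)–(C4).*

*(a) We have $\widehat\sigma^2=\sigma^2(\widehat\varphi)+o_p(1)=O_p(1)$ and*

$$\sqrt n(\widehat\tau-\tau)=\frac1{\sqrt N}\sum_{i\in\mathcal S_0}\widehat\varphi(\varepsilon_i,U_i)+o_p(1).$$

*If $1/\widehat\sigma=O_p(1)$, which is true under (C5), then $\sqrt n(\widehat\tau-\tau)/\widehat\sigma\to N(0,1)$ in distribution.*

*(b) Let $\psi$ be a regular sequence of scores. Suppose that $\psi\in\mathcal F$ or, more generally, that*

$$\min_{\psi^\circ\in\mathcal F}\big(\|\psi^\circ-\psi\|_2+\|F_{\psi^\circ}-F_\psi\|_2\big)\to0. \tag{6}$$

*Then $\widehat\sigma^2\le V(\psi)+o_p(1)$.*

*(c) Suppose that (C5) holds, $\ell$ is regular and $\min_{\psi\in\mathcal F}\|\psi-\ell\|_2\to0$. Then $\widehat\sigma^2=a^T\mathcal I^{-1}a+o_p(1)$,*

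$$\sqrt n(\widehat\tau-\tau)=\frac1{\sqrt n}\sum_{i=1}^na^T\mathcal I^{-1}\widetilde X_{\ell,i}\,\ell(\varepsilon_i,U_i)+o_p(1),$$

*and $\sqrt n(\widehat\tau-\tau)/(a^T\mathcal I^{-1}a)^{1/2}\to N(0,1)$ in distribution.*

Parts (a) and (b) place no structure on the dependence of the error law on $U$. Section 4 gives a class $\mathcal F$ to which part (c) applies.

**Remark 2** For the modal score $\psi=-\phi_h'$, the quantity $V(\psi)$ equals the variance in Theorem 2 of Yang et al. (2020) whenever $\mu_\psi(Z)=E(X\mid Z)$. This includes all error laws that depend on $U$ only through $Z$.

Otherwise their formula, which centres at $E(X\mid Z)$, can fall below the information bound. Let $X=\pm1$ with equal probabilities, independently of $Z$. Let the error be $N(0,1)$ when $X=1$ and $N(0,s^2)$ when $X=-1$. For fixed $h$, their formula stays bounded as $s\to\infty$, whereas $\mathcal I^{-1}=(1+s^2)/2$. We therefore use the weighted centring as the benchmark.

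## 3 Variable selection procedure

Let $\mathcal A=\{j:\beta_j\ne0\}$. Using the pilot of Theorem 1, set

$$\widehat{\mathcal A}=\{j:|\widetilde\beta_j|>\lambda\}.$$

This is the support left by the SCAD thresholding rule of Fan and Li (2001). Estimate the other coefficients by zero, and apply Steps 1–3 with $X_{\widehat{\mathcal A}}$ as the linear covariates. The scores may still use all of $U$, since an inactive covariate can carry information about the error law.

**Theorem 3** *Assume (C1)–(C4), $\lambda\sqrt{n/\log(2p)}\to\infty$ and $\min_{j\in\mathcal A}|\beta_j|\ge2\lambda$. Then $P(\widehat{\mathcal A}=\mathcal A)\to1$. For $a$ supported on $\mathcal A$, Theorem 2 holds for the refitted estimator, with $X_{\mathcal A}$ replacing $X$ in the definitions of $V$, $\mathcal I$ and regularity.*

The oracle theorem of Yang et al. (2020) requires $p^2/n\to0$ and $\lambda\sqrt{n/p}\to\infty$.

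## 4 Bandwidth selection

### 4.1 Covariate-dependent mixtures of bandwidths

We combine modal scores with weights that vary with the covariates. Let $\mathcal N_l$ consist of the scores

$$\psi(e,u)=\sum_{j=1}^l\pi_j\cos(\xi_j^Tu+\vartheta_j)\,\phi_{h_j}'(e), \tag{7}$$

where $|\pi_j|\le l$, $\|\xi_j\|\le l$, $0\le\vartheta_j\le2\pi$ and $1/l\le h_j\le l$.

Take $M=\lfloor\log(n/p)\rfloor$ and $l=\lfloor M^{1/6}\rfloor$. Let $\mathcal F$ consist of the members of $\mathcal N_l$ whose parameters lie in fixed minimal $M^{-2}$-nets of their ranges. This class uses no knowledge of the error law.

We consider two settings for that law.

**(D1)** $g(e\mid u)=g_0(e\mid\Gamma^Tx,z)$, where $\Gamma=\Gamma_n$ has bounded norm and a fixed number of columns. The densities $g_0(\cdot\mid s)$ do not depend on $n$, and are symmetric with uniformly bounded Fisher information. The law of $(\Gamma^TX,Z)$ is at most a fixed finite measure $\nu$.

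**(D2)** $p\to\infty$, and $X$ consists of the first $p$ terms of an infinite sequence $X^\infty$. The law of $(\varepsilon,X^\infty,Z)$ does not depend on $n$. Given $(X^\infty,Z)$, the error has a symmetric density with uniformly bounded Fisher information.

In (D1), the matrix $\Gamma$ may be dense, and neither it nor its number of columns is known. In both settings the error law need only be measurable in the covariates.

**Theorem 4** *Assume (C1)–(C3) and $p/n\to0$, and use the above $M$ and $\mathcal F$. Then (C4) holds, so Theorem 2(a) applies. Moreover:*

*(a) For every fixed $h$ such that $-\phi_h'$ is regular, $\widehat\sigma^2\le V(-\phi_h')+o_p(1)$.*

*(b) If (C5) holds, $\ell$ is regular, and (D1) or (D2) holds, then all conclusions of Theorem 2(c) hold. In particular,*

$$\frac{\sqrt n(\widehat\tau-a^T\beta)}{(a^T\mathcal I^{-1}a)^{1/2}}\to N(0,1)\quad\text{in distribution.}$$

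**Remark 3** The condition $p/n\to0$ cannot be relaxed, for a classical reason. Let $X$ and $\varepsilon$ be independent and standard normal, and let $f=0$. The information bound is then 1. Under a flat prior, the posterior of $\sqrt n\,\beta_1$ is normal with variance $n/\chi^2_{n-p+1}$. If $p/n\to\kappa\in(0,1)$, this tends to $1/(1-\kappa)$, so no estimator attains the bound uniformly in $\beta$.

**Remark 4** The gain over the best single bandwidth is unbounded. Let $X$ be standardized and independent of $(Z,\varepsilon)$. Given $Z$, let $\varepsilon$ be $N(0,1)$ on a set of probability $s^{-3/2}$ and $N(0,s^2)$ elsewhere, with $s\ge2$. The information bound is at most $s^{3/2}$.

The modal score is proportional to $e\exp\{-e^2/(2h^2)\}$. For this function and $h\le s$, Gaussian integration gives

$$EF\le s^{-3/2}\min(1,h^3)+h^3/s^3,\qquad EG\ge c\,h^3/s,$$

with an absolute constant $c>0$. For $h\ge s$ it gives $EF\le1$ and $EG\ge cs^2$. Hence $V(-\phi_h')\ge cs^2/4$ for every $h$.

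### 4.2 How many scores can be compared

Let $p=q=1$ and $f=0$. Let $X=\pm1$ with equal probabilities, and let $Z$ be uniform and independent of $X$. Divide $[0,1]$ into $R=R_n$ equal intervals. For $s\in\{1,2\}^R$, let the error be logistic with scale $s_k$ when $Z$ lies in the $k$th interval. There are $2^R$ possible likelihood scores, and the efficient information is $\mathcal I_s=R^{-1}\sum_k(3s_k^2)^{-1}$.

**Theorem 5** *In this family, there are estimators satisfying $\sqrt{n\mathcal I_s}(\widehat\beta-\beta)\to N(0,1)$ along every sequence $(\beta_n,s_n)$ if and only if $R/n\to0$.*

Thus $\log|\mathcal F|=o(n)$ cannot be replaced by $\log|\mathcal F|\le\epsilon n$ for any $\epsilon>0$, whatever estimator is used.

## 5 Concluding discussion

Under conditional symmetry and the stated regularity conditions, the score of modal regression can be adapted to a covariate-dependent error law with $o(n)$ dense covariates. No rate is needed for approximating the likelihood score.

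The estimator differs from that of Yang et al. (2020). It is randomized, and it is computed separately for each contrast. Step 2 searches an exponentially large set, although the proof of the expansion in Theorem 2(a) uses only that the chosen candidate is feasible and has bounded variance. The tuning is chosen to simplify the proofs, and we report no finite-sample evidence. Asymmetric errors and inference for $f$ are not treated.

## Appendix: Proofs of Theorems

The positive constants $c,C$ do not depend on $n$. We use the standard symmetrization, contraction, Bernstein and Gaussian concentration inequalities; see Boucheron et al. (2013).

By (C3), $\bar r:=\sup|r|\le CK^{-\alpha/q}=O(n^{-1/2-c})$. For $v=(v_1^T,v_2^T)^T$, condition (C2) gives

$$\|v_1\|\le C\|v^TW\|_2,\qquad \|v_2\|\le C\|v_2^TB(Z)\|_2\le C(\|v^TW\|_2+\|v_1\|).$$

It also gives $\|v^TW\|_2\le C\|v\|$. Hence, for every square-integrable variable $\eta$,

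$$c\|v\|\le\|v^TW\|_2\le C\|v\|,\qquad \|E(\eta W)\|\le C\|\eta\|_2. \tag{8}$$

Put $\kappa_m=\{(p+K\log n)/m\}^{1/2}$.

**Lemma 1** *Let $Q,\bar Q$ be twice continuously differentiable convex functions on a Euclidean space. Suppose that the eigenvalues of $\nabla^2Q$ are at least $\lambda>0$ on the unit ball, and that $\|\nabla Q(0)\|\le\lambda/4$. Put $\eta=\sup\|\nabla Q-\nabla\bar Q\|$.*

*Then $Q$ has a unique minimizer $x$, and $\|x\|\le\|\nabla Q(0)\|/\lambda$. Every minimizer $\bar x$ of $\bar Q$ in the unit ball satisfies $\|\bar x-x\|\le\eta/\lambda$. If $\eta\le\lambda/4$, then $\bar Q$ has minimizers and all lie in the unit ball.*

*Proof* On the unit sphere, $y^T\nabla Q(y)\ge3\lambda/4$. If $\eta\le\lambda/4$, then also $y^T\nabla\bar Q(y)\ge\lambda/2$. Convexity along rays gives the claims about existence and location. The other claims follow from $\lambda\|y-\bar y\|\le\|\nabla Q(y)-\nabla Q(\bar y)\|$ on the ball. □

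**Lemma 2** *Assume (C1)–(C3), $m\le n/2$ and $\kappa_m\to0$. For every $\epsilon>0$ there is a constant $C$ with the following property. For large $n$, there are an event $\mathcal E$ of probability at least $1-\epsilon$ and a random vector $\Delta\in\mathbb R^d$, both determined by $\mathcal S_1,\mathcal S_2$ and their weights, such that:*

*(i) On $\mathcal E$, $\|\Delta\|\le C\kappa_m$ and $\|\widetilde\theta-\theta-\Delta\|\le C\bar r$. The first $p$ coordinates of $\Delta$ have norm at most $C\sqrt{p/m}$.*

*(ii) If $A$ is a fixed odd real function that is 1-Lipschitz on the ball of radius $C\kappa_m$, then*

$$P\{\mathcal E,\ \sqrt m\,|A(\Delta)|>x\}\le2e^{-x^2/C}\qquad(x>0).$$

*Proof* We first consider the fits (3) without the approximation error. Let $\delta$ minimize $Q_0$ and let $y_k$ minimize $Q_k$, where

$$\begin{aligned}
Q_0(x)&=\sum_g\omega_g\,\rho(\varepsilon_g^*-X_g^{*T}x),\\
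Q_k(y)&=\sum_{i\in\mathcal S_2:\,Z_i\in\mathcal C_k}\omega_i\,\rho\{\varepsilon_i-X_i^T\delta-b(Z_i)^Ty\}.
\end{aligned}$$

Put $\Delta=(\delta^T,K^{-1/2}y_1^T,\dots,K^{-1/2}y_K^T)^T$. Let $\mathbf X_1,\mathbf X_2$ be the design matrices of the two subsamples, and let $\mathbf X^*$ have rows $X_g^{*T}$. The groups are disjoint and their coefficient vectors have unit norm, so $\|\mathbf X^*\|\le\|\mathbf X_1\|$.

Let $\mathcal E$ be the event that the following hold.

- **(E1)** $\|\mathbf X_1\|,\|\mathbf X_2\|\le C_1\sqrt m$, and each cube contains at most $C_1m/K$ points of $\mathcal S_2$.
- **(E2)** $\|\nabla Q_0(0)\|\le C\sqrt{mp}$, and the eigenvalues of $\nabla^2Q_0$ are at least $cm$ on the unit ball.
- **(E3)** For all $k\ge1$, $\|\nabla Q_k(0)\|\le C\kappa_mm/K$, and the eigenvalues of $\nabla^2Q_k$ are at least $cm/K$ on the unit ball.

*Probability of $\mathcal E$.* By (C2) and the Markov and Bernstein inequalities, (E1) has probability at least $1-\epsilon/3$ for large $C_1$. By symmetry, the terms of $\nabla Q_0(0)$ are independent and centred given the covariates. Since $|\rho'|\le1$, we get $E\|\nabla Q_0(0)\|^2\le Cmp$. So the first part of (E2) holds with probability at least $1-\epsilon/3$ for a large constant.

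Now condition on the $Z_i$, so that the groups are independent. There are at least $m/(2J+2)$ of them. For a unit vector $v$, the variable $v^TX_g^*$ has second moment at least $c$ and third absolute moment at most $C$. Hence $E|v^TX_g^*|\ge c$ by the Cauchy–Schwarz inequality.

Put $T=C_0\sqrt{J+1}$ and $\chi_g=\omega_g1\{|\varepsilon_g^*|\le T\}$. By (C1), the mean of $\chi_g$ given the covariates is at least $C_0^{-J-1}/2$. Symmetrization and contraction give

$$E\sup_{\|v\|=1}\Big|\sum_g\big(\chi_g|v^TX_g^*|-E\chi_g|v^TX_g^*|\big)\Big|\le4\Big(\sum_gE\|X_g^*\|^2\Big)^{1/2}\le C\sqrt{mp}=o(m).$$

Thus, with probability tending to one, $\sum_g\chi_g|v^TX_g^*|\ge c_1m$ for all unit $v$.

Let $T_1=2C_1^2/c_1$ and $\|x\|\le1$. On (E1), the groups with $|x^TX_g^*|>T_1$ contribute to this sum at most

$$T_1^{-1}\sum_g|x^TX_g^*|\,|v^TX_g^*|\le c_1m/2.$$

The function $\rho''(e)=(1+e^2)^{-3/2}$ decreases in $|e|$. The Cauchy–Schwarz inequality over the remaining groups therefore gives

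$$v^T\nabla^2Q_0(x)v\ge\rho''(T+T_1)\,c_1^2m/4.$$

This proves (E2). Lemma 1 then gives $\|\delta\|\le C\sqrt{p/m}$.

Next condition on the first fit, assuming (E2). For large $n$,

$$P(|\varepsilon|\le C_0,\ |X^T\delta|\le1\mid Z)\ge C_0^{-1}-C\|\delta\|^2\ge(2C_0)^{-1}.$$

Consequently the matrix

$$\sum_{i\in\mathcal S_2}\omega_i1\{Z_i\in\mathcal C_k,\ |\varepsilon_i|\le C_0,\ |X_i^T\delta|\le1\}\,b(Z_i)b(Z_i)^T$$

has a mean whose eigenvalues are at least $cm/K$. Since $b$ is bounded, $\nabla^2Q_k$ dominates a constant multiple of this matrix on the unit ball. By symmetry and $|\rho''|\le1$, we also have $\|E\nabla Q_k(0)\|\le C\|\delta\|m/K$.

Each entry of the matrix and of $\nabla Q_k(0)$ is a sum of $m$ independent bounded terms of variance at most $C/K$. By Bernstein's inequality and a union bound, with probability tending to one all entries are within $C(m\log n/K)^{1/2}\le C\kappa_mm/K$ of their means. This proves (E3), and so $P(\mathcal E)\ge1-\epsilon$.

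*Proof of (i).* The bounds on $\Delta$ follow from Lemma 1.

Suppose that each factor $\omega_i\rho'(\cdot)$ in the gradients $\nabla Q_k$ is changed by at most $\eta_i$, uniformly in $y$. On $\mathcal E$, the $k$th gradient changes by at most $C(m/K)^{1/2}(\sum_{Z_i\in\mathcal C_k}\eta_i^2)^{1/2}$. If the new minimizers $\bar y_k$ lie in the unit ball, Lemma 1 gives

$$\frac1K\sum_k\|\bar y_k-y_k\|^2\le\frac Cm\sum_{i\in\mathcal S_2}\eta_i^2. \tag{9}$$

By the same lemma, they do lie there if $K\sum_i\eta_i^2/m$ is small enough.

Restoring $r$ changes $\nabla Q_0$ by at most $\|\mathbf X^*\|\sqrt m\,\bar r\le Cm\bar r$. Hence $\|\widetilde\beta-\beta-\delta\|\le C\bar r$. For the second fit take $\eta_i=\bar r+|X_i^T(\widetilde\beta-\beta-\delta)|$. Then $\sum_i\eta_i^2\le Cm\bar r^2$ and $K\bar r^2\to0$, so (9) completes the proof of (i).

*Proof of (ii).* Let $\mathcal G$ be generated by the covariates of both subsamples, the $|\varepsilon_g^*|$, and the $|\varepsilon_i|$ for $i\in\mathcal S_2$. Let $t$ have coordinates

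$$t_g=\omega_g\,\mathrm{sgn}(\varepsilon_g^*),\qquad t_i=\omega_i\,\mathrm{sgn}(\varepsilon_i),$$

where zero errors receive independent random signs. By (C1), given $\mathcal G$ the coordinates of $t$ are independent and uniform on $[-1,1]$.

Fix $\mathcal G$ and regard the objectives as functions of $t$. Replacing $t$ by $-t$ replaces $Q_0(x)$ by $Q_0(-x)$. It therefore replaces $\delta$ by $-\delta$ and $Q_k(y)$ by $Q_k(-y)$. Thus $\mathcal E$ is a symmetric subset of the cube, and $\Delta$ is odd on it.

For fixed $e$ and $x$, the function $s\mapsto|s|\,\rho'\{\mathrm{sgn}(s)|e|-x\}$ is 1-Lipschitz. So for $t,\bar t\in\mathcal E$, the two gradients $\nabla Q_0$ differ by at most $\|\mathbf X^*\|\|t-\bar t\|$. Lemma 1 gives

$$\|\delta(t)-\delta(\bar t)\|\le Cm^{-1/2}\|t-\bar t\|.$$

Applying (9) with $\eta_i=|t_i-\bar t_i|+|X_i^T\{\delta(t)-\delta(\bar t)\}|$ gives the same bound for $\Delta$.

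Hence $A\circ\Delta$ is odd and $Cm^{-1/2}$-Lipschitz on $\mathcal E$. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane 1934). The odd part of such an extension still equals $A\circ\Delta$ on $\mathcal E$, has the same constant, and has mean zero.

The uniform law on the cube is the image of a standard Gaussian law under a 1-Lipschitz map. Gaussian concentration gives (ii) conditionally on $\mathcal G$, and hence unconditionally. □

**Proof of Theorem 1** The first bound is Lemma 2(i). For the second, apply Lemma 2(ii) to the first $p$ coordinate functions and use a union bound. In both cases $\bar r=o(n^{-1/2})$ and $\epsilon$ is arbitrary. □

From now on $m=\lfloor n/M\rfloor$. Put $L=2M^{10}$, which bounds $|\varphi|$, $|\varphi'|$ and $|\varphi''|$ for all $\varphi\in\Phi$. Define

$$D(\varphi)=\|E\{\varphi'(\varepsilon,U)W\}-\bar a\|.$$

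Since $\log|\Phi|\le\log|\mathcal F|+Cd\log M$, condition (C4) implies that, for every fixed $j$,

$$M^j\Big\{\kappa_m+\sqrt{(d+\log|\Phi|)/m}+\sqrt n\,\bar r\Big\}\to0. \tag{10}$$

**Lemma 3** *Under (C1)–(C4),*

$$\max_{\varphi\in\Phi}\big\{|\widehat\sigma^2(\varphi)-\sigma^2(\varphi)|+|\widehat D(\varphi)-D(\varphi)|\big\}=o_p(1/M).$$

*Proof* Let $\mathbf W$ have rows $W_i^T$, $i\in\mathcal S_5$. The squared norm of its polynomial part is at most $CK$ times the largest number of points in a cube. So (C2) and Bernstein's inequality give $E\|\mathbf W\|\le C\sqrt m$.

By Lemma 2(i), the vector $\check e-\varepsilon$ on $\mathcal S_5$ has norm $O_p(\sqrt m\,\kappa_m)$. Replacing $\check e_i$ by $\varepsilon_i$ changes $\widehat\sigma^2(\varphi)$ by at most $2L^2m^{-1/2}\|\check e-\varepsilon\|$. It changes $\widehat D(\varphi)$ by at most $Lm^{-1}\|\mathbf W\|\|\check e-\varepsilon\|$. Both changes are $O_p(L^2\kappa_m)$, uniformly in $\varphi$.

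After this replacement, Hoeffding's inequality bounds the largest error in the variances by $O_p[L^2\{\log(2|\Phi|)/m\}^{1/2}]$.

For $\widehat D$, symmetrize and use a $1/2$-net of the unit sphere with at most $5^d$ points. Given the data, each resulting Rademacher sum has a coefficient vector of norm at most $L\|\mathbf W\|$. Therefore

$$E\max_{\varphi\in\Phi}\Big\|\frac1m\sum_{i\in\mathcal S_5}\varphi'(\varepsilon_i,U_i)W_i-E(\varphi'W)\Big\|\le\frac{4L\,E\|\mathbf W\|}{m}\sqrt{2\log(5^d|\Phi|)}.$$

The claim follows from (10). □

The second term in (4) repairs a candidate that satisfies the constraint only roughly.

**Lemma 4** *Assume (C1)–(C4). Let $\varphi_1=\psi\,[v^Tw]_j$ be a first term in (4) with $D(\varphi_1)\le1$. For large $n$, there is $\varphi\in\Phi$ with*

$$D(\varphi)\le CM^{-2},\qquad \|\varphi-\varphi_1\|_2\le C\{D(\varphi_1)+M^{-2}\}.$$

*Proof* By (C1), $F_0=E\{\rho''(\varepsilon)\mid U\}$ lies in $[c,1]$. By (8), the equation

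$$E(F_0WW^T)\,x=\bar a-E(\varphi_1'W) \tag{11}$$

has a solution with $\|x\|\le CD(\varphi_1)\le C$.

On $\{Z\in\mathcal C_k\}$, write $x^TW=x_0^TX+b(Z)^Tx_k$. The rows of (11) belonging to this cube read

$$E(F_0bb^T\mid Z\in\mathcal C_k)\,x_k=-E\{(F_0\,x_0^TX+\varphi_1')\,b\mid Z\in\mathcal C_k\}.$$

The matrix on the left has eigenvalues at least $c$, and $|\varphi_1'|\le M^2$. Hence $\|x_k\|\le CM^2$ for all $k$, and $E|x^TW|^3\le CM^6$.

Choose $\bar v\in\mathcal V$ within $M^{-2}$ of $x$, and set $\varphi=\varphi_1+\rho'\,[\bar v^Tw]_{M^{10}}$. By (8) and (11),

$$D(\varphi)\le C\big\|[\bar v^TW]_{M^{10}}-x^TW\big\|_2\le CM^{-2}+C\big(M^{-10}E|x^TW|^3\big)^{1/2}\le CM^{-2}.$$

Finally, $\|\varphi-\varphi_1\|_2\le C\|\bar v\|$, which gives the second bound. □

**Proof of Theorem 2** (a) Apply Lemma 4 to $\varphi_1=0$. By Lemma 3, the resulting candidate is feasible with probability tending to one, and its variance is bounded. Lemma 3 then gives $\widehat\sigma^2=\sigma^2(\widehat\varphi)+o_p(1)=O_p(1)$ and

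$$P\{D(\widehat\varphi)\le2/M\}\to1. \tag{12}$$

Condition on $\widehat\varphi$, which is independent of $\mathcal S_0,\mathcal S_1,\mathcal S_2$ and their weights. Define

$$A(x)=\bar a^Tx+E\,\widehat\varphi(\varepsilon-W^Tx,U).$$

This function is odd, because $\widehat\varphi$ is odd and the error is conditionally symmetric. By (8), it is $CL$-Lipschitz and satisfies

$$\|\nabla A(x)\|\le D(\widehat\varphi)+CL\|x\|. \tag{13}$$

Put $x=\widetilde\theta-\theta$, and condition on $x$ as well. The variables

$$\widehat\varphi\{\varepsilon_i+r(Z_i)-W_i^Tx,U_i\}-\widehat\varphi(\varepsilon_i,U_i),\qquad i\in\mathcal S_0,$$

are independent and identically distributed. Their mean is $A(x)-\bar a^Tx+O(L\bar r)$. Their second moment is at most $CL^2(\bar r^2+\|x\|^2)=o_p(1)$. Chebyshev's inequality and (10) give

$$\widehat\tau-\tau=\frac1N\sum_{i\in\mathcal S_0}\widehat\varphi(\varepsilon_i,U_i)+A(\widetilde\theta-\theta)+o_p(n^{-1/2}).$$

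On the event $\mathcal E$ of Lemma 2, $A(\widetilde\theta-\theta)=A(\Delta)+O(L\bar r)$. By (10), (12) and (13), with probability tending to one $A$ is $3/M$-Lipschitz on the ball of radius $C\kappa_m$. Since $\epsilon$ in Lemma 2 is arbitrary, part (ii) of that lemma gives

$$\sqrt n\,A(\widetilde\theta-\theta)=O_p\big(M^{-1}\sqrt{n/m}\big)+o_p(1)=o_p(1).$$

Together with $N/n\to1$, this proves the expansion.

Given $\widehat\varphi$, its summands are centred and bounded by $L$. The Berry–Esseen bound for their standardized sum is $CL/\{\sigma(\widehat\varphi)\sqrt N\}$. This gives the normal limit when $1/\widehat\sigma=O_p(1)$.

Under (C5), integration by parts gives

$$E(\varphi'\mid U)=E(\varphi\ell\mid U) \tag{14}$$

for every bounded $\varphi$ with a bounded continuous derivative. Hence, on the event in (12),

$$1-2/M\le\|E(\widehat\varphi\,\ell\,W)\|\le C\sigma(\widehat\varphi).$$

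So $1/\widehat\sigma=O_p(1)$.

(b) Put $\zeta=a^T\Sigma_1^{-1}\widetilde X_\psi$. By regularity and (C2), $\Sigma_1^{-1}$ and $\mu_\psi$ have bounded norms, so $E|\zeta|^3\le C$. The definitions give $E(F_\psi\zeta\mid Z)=0$ and $E(F_\psi\zeta X)=a$. Thus

$$E(F_\psi\zeta W)=\bar a,\qquad \|\psi\zeta\|_2^2=V(\psi).$$

Averaging over the cubes converges to the identity uniformly on compact subsets of $L^2[0,1]^q$. By regularity there is therefore a vector $v^*$, with first block $\Sigma_1^{-1}a$, such that

$$\|v^{*T}W-\zeta\|_2\to0. \tag{15}$$

Its norm is bounded by (8). Choose $v\in\mathcal V$ within $M^{-2}$ of it.

Let $\psi^\circ$ attain the minimum in (6), and call this minimum $\eta_n$. Choose integers $j\le M$ with $j\to\infty$ and $j\eta_n\to0$. Then

$$\big\|[v^TW]_j-\zeta\big\|_2\le\|v^TW-\zeta\|_2+Cj^{-1/2}\to0.$$

Set $\varphi_1=\psi^\circ[v^Tw]_j$. Since $F_\psi$ and $G_\psi$ are bounded,

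$$\|\varphi_1-\psi\zeta\|_2+\big\|F_{\psi^\circ}[v^TW]_j-F_\psi\zeta\big\|_2\le j\eta_n+C\big\|[v^TW]_j-\zeta\big\|_2\to0.$$

It follows that $\sigma^2(\varphi_1)=V(\psi)+o(1)$ and, by (8), that $D(\varphi_1)\to0$. Lemma 4 gives $\varphi\in\Phi$ with $D(\varphi)\le CM^{-2}$ and $\sigma^2(\varphi)=V(\psi)+o(1)$. By Lemma 3 this candidate is feasible with probability tending to one, and then

$$\widehat\sigma^2\le\widehat\sigma^2(\varphi)=V(\psi)+o_p(1).$$

(c) By (14) and (C5), $\|F_{\psi^\circ}-I\|_2\le\sqrt{C_0}\,\|\psi^\circ-\ell\|_2$. So part (b) applies to $\ell$. Take $\zeta$ and $v^*$ from its proof. By (12), (14) and (15),

$$E(\widehat\varphi\,\ell\zeta)=v^{*T}E(\widehat\varphi'W)+o_p(1)=v^{*T}\bar a+o_p(1)=V(\ell)+o_p(1).$$

Consequently,

$$\|\widehat\varphi-\ell\zeta\|_2^2=\sigma^2(\widehat\varphi)-V(\ell)+o_p(1)\le o_p(1).$$

This proves $\widehat\sigma^2=V(\ell)+o_p(1)$. It also lets us replace $\widehat\varphi$ by $\ell\zeta$ in the expansion of part (a), by conditional Chebyshev's inequality. Adding the $5m=o(n)$ omitted terms changes the normalized sum by $o_p(1)$. The normal limit follows from part (a). □

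**Proof of Theorem 3** By Theorem 1, $\max_j|\widetilde\beta_j-\beta_j|<\lambda$ with probability tending to one. On this event $\widehat{\mathcal A}=\mathcal A$, and the refitted estimator equals the one computed with $\mathcal A$ known. Condition (C2) passes to $X_{\mathcal A}$ for the subsample sizes used. The preceding proofs do not require $W$ to contain every coordinate of $U$, so they apply to that estimator. □

**Proof of Theorem 4** The first three derivatives of $\phi_h$ are bounded by $h^{-2}$, $h^{-3}$ and $h^{-4}$, respectively. So the members of $\mathcal N_l$ and their first two derivatives are bounded by $l^6\le M$. The volume bound for nets gives $\log|\mathcal F|\le Clp\log M$. Since $p/n\le e^{-M}$, condition (C4) holds.

We have $\|\xi^TU\|_2\le C\|\xi\|$. On the range of $h$, the derivatives of $\phi_h'$ and $\phi_h''$ in $h$ are bounded by $Cl^4$. Rounding the parameters of $\psi\in\mathcal N_l$ therefore gives $\psi^\circ\in\mathcal F$ with

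$$\|\psi^\circ-\psi\|_2+\|(\psi^\circ)'-\psi'\|_2\le Cl^6M^{-2}\le C/M. \tag{16}$$

For fixed $h$, the score $-\phi_h'$ eventually belongs to $\mathcal N_l$. Part (a) follows from (16) and Theorem 2(b).

For part (b), let $\Lambda$ be a finite measure in $(e,s)$ that is invariant under $e\mapsto-e$. Here $s$ has finitely or countably many real coordinates. We claim that the functions

$$\phi_h'(e)\cos(\xi^Ts+\vartheta),\qquad h>0,\quad \xi\text{ finitely supported},$$

span a dense subspace of the odd functions in $L^2(\Lambda)$.

Suppose that an odd $H\in L^2(\Lambda)$ is orthogonal to all of them. On $\{e>0\}$, consider the finite signed measure $e\exp(-e^2)H\,d\Lambda$. It integrates $\exp(-te^2+\mathrm i\,\xi^Ts)$ to zero for all $t\ge0$ and all finitely supported $\xi$. By uniqueness of Laplace and Fourier transforms, this measure vanishes. Hence $H=0$ on $\{e>0\}$, and almost everywhere by oddness. This proves the claim.

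Under (D1), apply the claim to $\Lambda=g_0(e\mid s)\,de\,\nu(ds)$ and the score of $g_0$, and substitute $s=(\Gamma^Tx,z)$. Since $\|\Gamma\|$ is bounded, any fixed approximating sum belongs to $\mathcal N_l$ for large $n$. Its $L^2$ error under the model is at most its error under $\Lambda$.

Under (D2), let $\ell_\infty$ be the score given $(X^\infty,Z)$. Apply the claim to $\ell_\infty$ and the law of $(\varepsilon,X^\infty,Z)$. A fixed approximating sum uses finitely many coordinates, so it belongs to $\mathcal N_l$ for large $n$. Fubini's theorem gives $\ell=E(\ell_\infty\mid\varepsilon,U)$, and martingale convergence gives $\|\ell-\ell_\infty\|_2\to0$.

In both cases $\inf_{\psi\in\mathcal N_l}\|\psi-\ell\|_2\to0$. Now use (16) and Theorem 2(c). □

**Proof of Theorem 5** On the $k$th interval, the likelihood score is $\ell_s=s_k^{-1}\tanh\{e/(2s_k)\}$. It and its first two derivatives are bounded by one. It is regular, since $\mu_{\ell_s}=0$. If $R/n\to0$, Theorem 2(c) applies with $\mathcal F=\{\ell_s\}$ and $M=\lfloor\log\{n/(1+R)\}\rfloor$.

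Conversely, suppose that estimators with the stated property exist, and that $R\ge\epsilon n$ along a subsequence. Give $\beta$ a standard normal prior, and let the $s_k$ be independent and uniform on $\{1,2\}$. Then $\mathcal I_s\to\bar I=5/24$ in probability. Convergence along every parameter sequence is uniform convergence, so under the prior

$$T=\sqrt n(\widehat\beta-\beta)\to N(0,1/\bar I)\quad\text{in distribution.}$$

Put $S=\sum_iX_i\ell_s(\varepsilon_i,U_i)$ and $\bar S=E(S\mid\text{data},\beta)$. Then $ES^2=n\bar I$. Given the data and $\beta$, the $s_k$ are independent. The conditional variance of $S$ is therefore a sum over intervals.

An interval containing exactly one observation contributes a fixed amount $c_*>0$ in expectation. This is because both scales have positive posterior probability and their scores differ at every $e\ne0$. The expected number of such intervals is $n(1-1/R)^{n-1}$. Thus

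$$E\bar S^2\le n\{\bar I-c_*e^{-1/\epsilon}+o(1)\}.$$

We finish with the integration by parts behind the van Trees inequality (Gill and Levit 1995). For $\chi(x)=j\tanh(x/j)$, integrating in $\beta$ gives

$$\sqrt n\,E\chi'(T)=E\{\chi(T)(S-\beta)\}=E\{\chi(T)(\bar S-\beta)\}.$$

Since $E(\bar S\mid\beta)=0$, the Cauchy–Schwarz inequality yields

$$\{E\chi'(T)\}^2\le E\chi(T)^2\,\frac{E\bar S^2+1}{n}.$$

Let $n\to\infty$ along the subsequence, and then let $j\to\infty$. We obtain $1\le1-c_*e^{-1/\epsilon}/\bar I$, a contradiction. □
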